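# Stochastic approximation at the optimal rate of the leading eigenvalues of a high-dimensional Q-symmetric expectation, under a correlation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $r$ largest eigenvalues of $B=Q^{-1}C$, and linear forms of its eigenvectors, from $n$ correlated observations of the unknown $p\times p$ matrices $C$ and $Q$, with $p\log n=o(n)$. The metric $Q$ is well conditioned and the leading eigenvalues are separated. The correlation model involves second moments only: the part of the error of a long mini-batch of size $m$ that depends on the remote past has relative size at most $m^{-\alpha}$, $0<\alpha\le 1/2$. We define a one-pass process, with known horizon, which stores $O(pr)$ numbers and has error of order $n^{-1/2}+p\,n^{-1-\alpha}$. No estimator of the largest eigenvalue has a better rate over the model, whatever its memory, and the batch estimator can have error of order $p/n$. For $\alpha<1/2$ and $p\le n$, the classical linear expansion of the error is attainable if and only if $p=o(n^{1/2+\alpha})$. For PCA and generalized canonical correlation analysis of weakly dependent data with four moments, we obtain this expansion whenever $p\log n=o(n)$.

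**Keywords:** dependent data; high dimension; minimax rate; stochastic approximation; streaming gCCA; streaming PCA

## 1. Introduction

Let $C$ and $Q$ be symmetric $p\times p$ matrices, with $Q$ positive definite. The matrix $B=Q^{-1}C$ is $Q$-symmetric. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, and $v_1,\dots,v_p$ are corresponding $Q$-orthonormal eigenvectors. A *loading* is a number $f^Tv_i$, where $f$ is a deterministic unit vector. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The dimension and the law of the data may depend on the sample size $n$, and limits are taken as $n\to\infty$.

In streaming factor analysis, one observes random pairs $(C_k,Q_k)$ with expectation $(C,Q)$. Recursive estimators are usually regarded as inexpensive substitutes for the batch estimator, which diagonalizes the sample means. When $p\gg\sqrt n$, however, the batch estimator is itself poor: its eigenvalues can have a bias of order $p/n$, larger than their standard deviation. We ask how accurately an eigenvalue or a loading can be estimated in this range when the observations are correlated, and whether a recursive process can reach that accuracy.

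Stochastic approximation of eigenvectors goes back to Benzécri (1969), Krasulina (1970) and Oja and Karhunen (1985). Monnez (2024) proved almost sure convergence to eigenvectors and eigenvalues with an unknown metric and correlated matrices, in fixed dimension. For independent data and an unknown metric, Bhatia et al. (2018) and Gao et al. (2019) bounded the error of the first eigenvector, and Li and Jordan (2021) obtained its asymptotic normality in fixed dimension. For a known metric, Kumar and Sarkar (2023) treated Markovian data. Pham, Rinaldo and Sarkar (2026) and Xu and Li (2026) studied averaging and Gaussian approximation for eigenspaces of independent data.

The bias has mostly been studied for independent, stored samples. Random matrix theory describes it in Gaussian or otherwise structured models (Bao et al. 2019; Bykhovskaya and Gorin 2023). Koltchinskii, Löffler and Nickl (2020) estimated loadings efficiently in Gaussian PCA with effective rank $o(n)$. Under four moments, Chang and Kuchibhotla (2026) reached $p\log^2n=o(n)$ for precision matrices and regression coefficients, by U-statistics of high order. For linear regression, Agrawalla, Balasubramanian and Ghosal (2025) showed that online least squares allows inference on linear forms in nearly linear dimension.

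The present study determines the optimal rate under a correlation model, with an unknown metric. The rate has a simple interpretation. The second-order error of a batch eigenvalue is a double sum, over times $k$ and $l$, of inner products of $p$-dimensional errors. The terms with $k$ close to $l$ produce the bias $p/n$, and a process which only multiplies errors separated by long gaps avoids them. The remaining terms contribute $p\,n^{-1-\alpha}$. No method can remove this contribution, because a weak long-range correlation cannot be distinguished from a change in the expectation.

In Section 2, we define the model and the process and state the upper bound (Theorem 1). In Section 3, we state the matching lower bound (Theorem 2). Section 4 gives particular cases of the model, and Section 5 applies the results to PCA and generalized canonical correlation analysis (gCCA). The proofs are in Section 6. The results are asymptotic, in probability, and the constants are not optimized. The upper bound does not cover $p$ of order $n/\log n$ or larger.

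## 2. Rate of convergence and linear expansion

### 2.1 Assumptions

Fix an integer $r\ge1$ and numbers $K\ge1$ and $\alpha\in(0,1/2]$, and let $p>r$. A *window* of length $m$ is a set $W=\{k+1,\dots,k+m\}\subset\{1,\dots,n\}$. Let $C_W$ and $Q_W$ be the means over $W$ of the observed symmetric matrices. Assume:

**(H1)** $K^{-1}I\preceq Q\preceq KI$, $\ 0\preceq C\preceq KI$, and $\lambda_i-\lambda_{i+1}\ge 1/K$ for $i\le r$.

**(H2)** There is a filtration $(T_k)_{k\in\mathbb Z}$ with the following property. For every window of length $m\ge\max(p,n/\log^3n)$, outside an event of probability at most $K/\log^2n$,
$$C_W-C=S_W+R_W,$$
where $S_W,R_W$ are symmetric and $T_{k+m}$-measurable and, for all unit vectors $x,y$:

**(H2a)** $E[S_W\mid T_{k-m}]=0$ and $E[(x^TS_Wy)^2\mid T_{k-m}]\le K/m$ a.s.

**(H2b)** $E[(x^TR_Wy)^2]\le Km^{-1-2\alpha}$ and $E\|R_W\|^2\le Kp\,m^{-1-2\alpha}$.

The matrix $Q_W-Q$ has a decomposition with the same properties.

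This is a quantitative form of the decomposition, used by Monnez (2024), into a conditionally centered part and a small remainder. The error of a mini-batch typically has entries of order $m^{-1/2}$ and norm of order $\sqrt{p/m}$. By H2b, the remainder is smaller by a factor $m^{-\alpha}$ in both senses.

The process ends by averaging over $N$ mini-batches. Assume:

**(H3)** $1\le N\le\log n$ and $Np\log n=o(n)$.

### 2.2 Definition of the process

Let $a>0$ be a constant step size and $b$ an integer specified below. Put
$$J=\lceil a^{-2}\rceil,\qquad L=\lceil a^{-2}\log n\rceil,\qquad b_0=\lceil b/\log n\rceil .$$
To take a *fresh window* of length $m$ is to skip $m$ observations and use the next $m$. We define three operations.

*Ritz step.* Given a $p\times i$ matrix $X$ and a fresh window $W$, find an $i\times i$ matrix $A$ such that $A^TX^TQ_WXA=I$ and $\tilde D=A^TX^TC_WXA$ is diagonal with decreasing entries. Return the triple $(\tilde V,U,\tilde D)$, where $\tilde V=XA$ and $U=Q_W\tilde V$.

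*Update.* Given $U$ and a pair $\theta=(X,Y)$, all three matrices being $p\times r$, let $\mathcal T_W(\theta)=(X',Y')$ with
$$
\begin{aligned}
X'&=X+a\,(C_WX-Q_WXU^TX),\\
Y'&=Y+a\,(C_WY-Q_WYU^TX-Q_WXU^TY+U).
\end{aligned}\tag{1}
$$

*Run.* Given a triple with $r$ columns, start from $(\tilde V\tilde D,\tilde V\tilde D^{-1})$. Keeping $U$ fixed, make $L$ updates with fresh windows of lengths
$$m_l=\max\big(b_0,\lceil b(1-a^2)^{L-l}\rceil\big),\qquad l=1,\dots,L .$$

The process has three stages.

**Stage 1.** All windows are fresh and have length $b_0$. Start from the empty triple. For $i=1,\dots,r$, draw an independent $z_0\sim\mathcal N(0,I)$. For $s=1,\dots,2L$, let $z_s$ be the result of $J$ iterations of
$$w\leftarrow w+a\big((C_W-U\tilde DU^T)z_{s-1}-Q_Ww\big),$$
started from $w=0$, each with a new window. Then replace the triple by the result of a Ritz step on $(\tilde V,z_{2L}/|z_{2L}|)$.

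**Stage 2.** Make a run from this triple. Apply a Ritz step, with a window of length $b$, to the final $X$.

**Stage 3.** Make a run from the new triple, and call its result $\theta_{-1}=\theta_0$. Skip $b$ observations and take $N$ adjacent windows $W_1,\dots,W_N$ of length $b$. Set
$$\theta_j=\mathcal T_{W_j}(\theta_{j-2}),\qquad (\bar X,\bar Y)=\bar\theta=\frac1N\sum_{j=1}^N\theta_{j-2}.$$

Let $\hat\lambda_i$ be the $i$th largest eigenvalue of the $r\times r$ matrix $U^T\bar X$. Let $P_i$ be its spectral projector, and $\hat e_i$ its unit eigenvector with positive $i$th coordinate. Put
$$\hat v_i=\big(\operatorname{tr}(P_iU^T\bar Y)/\hat\lambda_i\big)^{1/2}\,\bar X\hat e_i .\tag{2}$$
If some operation is undefined, the output is zero.

We take for $b$ the largest integer such that this schedule fits into $n$ observations, and discard the surplus at the beginning. The part before $W_1$ uses $O(b+\log n)$ observations, so $b\asymp n/N$ and $n-Nb\asymp b$. Products such as $C_WX$ are accumulated one observation at a time. Thus the process makes one pass, stores $O(pr)$ numbers, and multiplies each incoming matrix by $O(r)$ vectors.

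The first line of (1) is a rule of Oja type in which one factor of the normalizing term is frozen at $U$. Its nonlinearity therefore passes through a bounded number of linear forms. The second line serves to normalize the eigenvectors.

Several ingredients are classical. Linear normalization of Hebbian rules appears in Miller and MacKay (1994), and averaging in Polyak and Juditsky (1992). Kong and Valiant (2017) used products of distinct observations to avoid bias in spectrum estimation. Stage 1 is an inexact power method, as in Ge et al. (2016), and we treat its Gaussian start in the manner of Jain et al. (2016).

### 2.3 Main theorem

Let $\Gamma_i=\sum_{j\ne i}v_jv_j^T/(\lambda_i-\lambda_j)$. The derivatives of $\lambda_i$ and $v_i$ at $(C,Q)$ in the direction $(C_k-C,Q_k-Q)$ are
$$\psi_k^i=v_i^T(C_k-\lambda_iQ_k)v_i,\qquad \chi_k^i=\Gamma_i(C_k-\lambda_iQ_k)v_i-\tfrac12(v_i^TQ_kv_i-1)v_i .$$
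In fixed dimension, their means are the first-order errors of the batch estimator.

**Theorem 1.** *There is $a_0>0$, depending only on $K$ and $r$, with the following property. Fix $a\in(0,a_0]$ and assume H1, H2 and H3. Then, for $i\le r$, a suitable sign of $\hat v_i$ and every deterministic unit vector $f$,*
$$\hat\lambda_i-\lambda_i=\frac1n\sum_{k=1}^n\psi^i_k+O_P(\varepsilon_n),\qquad f^T(\hat v_i-v_i)=\frac1n\sum_{k=1}^nf^T\chi^i_k+O_P(\varepsilon_n),\tag{3}$$
*where*
$$\varepsilon_n=\frac1{\sqrt{Nn}}+\frac{\sqrt{Np}}n+p\Big(\frac Nn\Big)^{1+\alpha}.$$

Since this holds for every sequence of laws satisfying the assumptions, it holds uniformly over the model.

For confidence intervals, fix $i$ and let $s^2$ be $b$ times the empirical variance of the $N$ numbers $v_i^T(C_{W_j}-\lambda_iQ_{W_j})v_i$. Let $\hat s^2$ be the same quantity computed with the estimates $\tilde v_i,\tilde\lambda_i$ returned by Stage 2.

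**Corollary 1.** *Assume H1, H2 and $p\log n=o(n)$, and fix $a\le a_0$.*

*(i) With $N$ fixed, the errors of $\hat\lambda_i$ and $f^T\hat v_i$ are $O_P(n^{-1/2}+p\,n^{-1-\alpha})$. This process does not use the value of $\alpha$.*

*(ii) If also $p=o(n^{1/2+\alpha})$, let $N\to\infty$ so slowly that H3 holds and $N^{1+\alpha}p=o(n^{1/2+\alpha})$. Then the remainders in (3) are $o_P(n^{-1/2})$, and $\hat s-s\to0$ in probability.*

In case (ii), $\sqrt n(\hat\lambda_i-\lambda_i)/\hat s$ is asymptotically standard normal as soon as $\sum_k\psi_k^i/(s\sqrt n)$ is and $1/s=O_P(1)$. This is a condition on one real sequence. It holds for i.i.d. data when the $(\psi^i_1)^2$ are uniformly integrable and their expectations are bounded away from zero.

## 3. Optimality of the rate

The lower bound already holds for the multiple correlation coefficient. Let $r=1$ and $C_k=Z_kZ_k^T$. Let $Q_k$ be the block diagonal part of $C_k$, with blocks of sizes $1$ and $p-1$. Let $\mathcal P_n$ be the set of laws of centered stationary sequences $(Z_1,\dots,Z_n)$ for which H1 and H2 hold. An estimator is now any function of the whole sample, possibly randomized.

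**Theorem 2.** *There are absolute constants $K_0$ and $c_1>0$ such that the following holds for $K\ge K_0$ and $3\le p\le n$.*

*(i) For all large $n$ and every estimator $\hat\lambda$,*
$$\sup_{P\in\mathcal P_n}P\Big(|\hat\lambda-\lambda_1|\ge c_1\big(n^{-1/2}+p\,n^{-1-\alpha}\big)\Big)\ge c_1 .$$
*The same bound holds for estimating the absolute value of the second coordinate of $v_1$.*

*(ii) If an estimator satisfies $\hat\lambda-\lambda_1=n^{-1}\sum_k\psi^1_k+o_P(n^{-1/2})$ uniformly over $\mathcal P_n$, then $p=o(n^{1/2+\alpha})$.*

Thus the rate in Corollary 1(i) is optimal, with no logarithmic loss. For $\alpha<1/2$, the condition $p=o(n^{1/2+\alpha})$ implies $p\log n=o(n)$, so it is necessary and sufficient for the linear expansion. The critical dimension moves from $\sqrt n$ towards $n$ as the correlation weakens. In contrast, the batch estimator has error of order $p/n$ for an i.i.d. law in $\mathcal P_n$ when $\sqrt n\ll p\ll n$ (Section 6.5).

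## 4. Particular cases of the correlation model

We give the conditions for $C_k$. The same are required of $Q_k$.

1) Suppose $E[C_k\mid T_{k-1}]=C$ and $E[(x^T(C_k-C)y)^2\mid T_{k-1}]\le K$ for unit $x,y$, with $(T_k)$ the natural filtration. Then H2 holds with $R_W=0$ and $\alpha=1/2$. This includes independent observations.

2) Suppose $C_k=C+\sum_{l\ge0}c_lE_{k-l}$, where $|c_l|\le(1+l)^{-1-\alpha}$ and the $E_t$ are i.i.d. centered Gaussian symmetric matrices with $E(x^TE_ty)^2\le1$ for unit $x,y$. Let $(T_t)$ be generated by the $E_t$.

Then $C_W-C=\sum_tw_tE_t$, with $\sum_tw_t^2\le(\sum_l|c_l|)^2/m$. Let $R_W$ collect the terms with $t\le k-m$. For these, $|w_t|\le(k-t)^{-1-\alpha}$, so their squared weights sum to $O(m^{-1-2\alpha})$. This gives the first bound of H2b. A union bound over a $1/4$-net of the sphere gives the second. Hence H2 holds with exponent $\alpha$.

So $\alpha$ corresponds to autocorrelations decaying like $l^{-1-\alpha}$ at lag $l$. Such correlations are summable and do not affect the rate in fixed dimension.

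## 5. Application to streaming PCA and generalized canonical correlation analysis

Let $(Z_k)_{k\in\mathbb Z}$ be strictly stationary in $\mathbb R^p$, with unknown mean $\mu$ and covariance matrix $C$. Partition the coordinates into $q$ groups, and let $\operatorname{bd}(A)$ be the corresponding block diagonal part of a matrix $A$.

The gCCA of Carroll (1968) is the eigenproblem with $Q=\operatorname{bd}(C)$. Its $i$th general component is $\lambda_i^{-1/2}v_i^T(Z-\mu)$ (Monnez 2024). For $q=2$, the positive numbers $\lambda_i-1$ are the nonzero canonical correlations. The case $q=p$ is normed PCA.

We feed the process with the empirical covariance matrix $C_W$ of each window, centered at the mean of that window, and with $Q_W=\operatorname{bd}(C_W)$. For ordinary PCA we take $Q_W=Q=I$. Each observation then costs $O(pr)$ operations. The linear terms in (3) are defined from $C_k=(Z_k-\mu)(Z_k-\mu)^T$.

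For a unit vector $x$, write $z_k=x^T(Z_k-\mu)$. Assume H4 and one of H5a, H5b:

**(H4)** $\operatorname{Var}(\sum_1^mz_k)+\operatorname{Var}(\sum_1^mz_k^2)\le Km$ for all unit $x$ and all $m\le n$.

**(H5a)** The absolute regularity coefficients of $(Z_k)$ satisfy $\beta(\lceil n/\log^3n\rceil)\le K/\log^2n$.

**(H5b)** $Z_k$ is a function of i.i.d. variables $\epsilon_k,\epsilon_{k-1},\dots$ For every $m$, some function $Z_k^{(m)}$ of $\epsilon_k,\dots,\epsilon_{k-m}$ satisfies $\|x^T(Z_k-Z_k^{(m)})\|_{L^4}\le Km^{-3/2}$ for all unit $x$.

For i.i.d. data, these conditions reduce to a bound on $Ez_1^4$.

**Corollary 2.** *Assume H1, H4, H5a or H5b, and $p\log n=o(n)$. Fix $a$ small enough in terms of $K$ and $r$, and let $N\to\infty$ subject to H3. Then (3) holds with remainders $o_P(n^{-1/2})$.*

No Gaussianity, sparsity or independence between coordinates is assumed.

## 6. Proofs of theorems

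Constants $c_0$ depend only on $K$ and $r$. Constants $c$ may also depend on $a$ and $\alpha$. Both may change from line to line. Let $V_i=(v_1,\dots,v_i)$, $D_i=\operatorname{diag}(\lambda_1,\dots,\lambda_i)$, $V=V_r$ and $D=D_r$.

### 6.1 Preliminary reductions

The schedule contains $O(\log n)$ windows, with lengths between $b_0$ and $b$. By H3, $p/b_0\to0$ and $b_0\ge n/(c\log^2n)$, so H2 applies to all of them for large $n$. By H2b,
$$P(\|R_W\|>n^{-\alpha/2})\le Kn^\alpha b_0^{-2\alpha}.$$
Replace $R_W$ by zero on this event, and feed the process with $C+S_W+R_W$ and its analogue for $Q$. This preserves H2a and H2b, and changes the output with probability $o(1)$. We study this modified process.

Write $\Xi=(\Xi^C,\Xi^Q)=S+R$ for the pair of errors of a window. Bounds on $S$ and $R$ refer to both components. The *past* of the window is $T_{k-m}$, enlarged by the Gaussian starting vectors. By construction, each window acts on vectors measurable with respect to its past. For such vectors $x,y$,
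$$E[(y^TSx)^2\mid\text{past}]\le\frac Km|x|^2|y|^2,\qquad E[|Sx|^2\mid\text{past}]\le\frac{Kp}m|x|^2,\qquad\|R\|\le n^{-\alpha/2}.\tag{4}$$

The *error* of a triple with $i$ columns is $|\tilde V-V_i|+|U-QV_i|+|\tilde D-D_i|$, for the best choice of the signs of $v_1,\dots,v_i$.

**Lemma 1.** *Let $X$ and an invertible matrix $A$ be measurable with respect to the past, with $|XA-V_i|\le\varepsilon\le1/c_0$. A Ritz step on $X$ with a window of length $m\ge b_0$ has error at most $c_0\varepsilon+O_P(\sqrt{p/m})$.*

*Proof.* The step depends only on the range of $X$, up to signs, so take $A=I$. By (4) and H2b, $|\Xi^CX|+|\Xi^QX|=O_P(\sqrt{p/m})$. Hence $Q_WX$, $X^TQ_WX$ and $X^TC_WX$ are within the stated distance of $QV_i$, $I$ and $D_i$. The entries of $D_i$ are $1/K$-separated, so the eigenvalues and normalized eigenvectors of the $i\times i$ problem are Lipschitz near $(D_i,I)$. ∎

### 6.2 The initial stage

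**Lemma 2.** *For $a$ small enough in terms of $K$ and $r$, the error after Stage 1 is at most $c_0e^{-1/(aK)}$ with probability tending to one.*

*Proof.* Put $\delta=e^{-1/(aK)}$ and $M=a\sum_{l<J}(I-aQ)^l$. This matrix is symmetric, and $\|M-Q^{-1}\|\le K\delta$.

We use induction on $i$, and condition on a triple with $i-1$ columns and error at most $c_0\delta$. Let $C'=C-U\tilde DU^T$. The symmetric matrix $A=M^{1/2}C'M^{1/2}$ is within $c_0\delta$, in spectral norm, of $\sum_{j\ge i}\lambda_jQ^{1/2}v_jv_j^TQ^{1/2}$. For small $a$, it therefore has a simple largest eigenvalue $\nu\ge1/(2K)$, with a unit eigenvector $e$ such that $|M^{1/2}e-v_i|\le c_0\delta$. Its other eigenvalues have modulus at most $\kappa_0\nu$, where $\kappa_0<1$ depends only on $K$.

If $w_0=0,\dots,w_J=z_s$ are the inner iterates, then
$$z_s=MC'z_{s-1}+a\sum_{l=1}^J(I-aQ)^{J-l}\big(\Xi_l^Cz_{s-1}-\Xi^Q_lw_{l-1}\big).$$
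Since $J$ is constant, (4) shows that each $w_l$ has conditional $L^2$ norm at most $c|z_{s-1}|$. Set $y_s=\nu^{-s}M^{-1/2}z_s$. Then $y_s=\nu^{-1}Ay_{s-1}+\zeta_s$ and, conditionally on the beginning of step $s$,
$$\|\zeta_s\|_{L^2}\le t_1|y_{s-1}|,\qquad\|e^T\zeta_s\|_{L^2}\le t_2|y_{s-1}|,$$
where $t_1=c(\sqrt{p/b_0}+n^{-\alpha/2})$ and $t_2=c(b_0^{-1/2}+n^{-\alpha/2})$. Note that $t_1\to0$ and $Lt_2\to0$. Let $y^\perp$ denote the component of $y$ orthogonal to $e$.

Suppose first that $|y^\perp_{s_0}|\le|e^Ty_{s_0}|=1$, and condition at time $s_0$. Induction on $s\in[s_0,2L]$ gives $\|y_s\|_{L^2}\le3$ and
$$\|y_s^\perp\|_{L^2}\le\kappa_0^{s-s_0}+\frac{3t_1}{1-\kappa_0},\qquad\|e^T(y_s-y_{s_0})\|_{L^2}\le6Lt_2 .\tag{5}$$

Now let $\sigma$ be the first $s$ with $|y_s^\perp|\le|e^Ty_s|$. On $\{\sigma\ge s\}$ we have $|y_{s-1}|\le2|y_{s-1}^\perp|$. Consequently, for small $a$,
$$E\big[|e^Ty_L|1_{\sigma>L}\big]\le E\big[|y_L^\perp|1_{\sigma\ge L}\big]\le c\sqrt p\,(\kappa_0+2t_1)^L\to0 .$$
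On the other hand, $y_L=\Pi y_0$, where $(\Pi,e)$ is independent of $z_0$. Given $(\Pi,e)$, the variable $e^Ty_L$ is centered Gaussian with standard deviation at least $|\Pi^Te|/c\ge|e^T\Pi e|/c$. By (5) applied to the starting vector $e$, $e^T\Pi e\to1$ in probability. Thus $1/|e^Ty_L|=O_P(1)$.

It follows that $\sigma\le L$ and $y_\sigma\neq0$ with probability tending to one. Apply (5) from time $\sigma$, after rescaling. This gives $y_{2L}/|y_{2L}|=\pm e+o_P(1)$, and Lemma 1 completes the induction. ∎

### 6.3 The mean recursion

Regard $\theta=(X,Y)$ as a $p\times2r$ matrix, and put
$$\Lambda(\theta)=\begin{pmatrix}U^TX&U^TY\\0&U^TX\end{pmatrix},\qquad h(\theta)=C\theta-Q\theta\Lambda(\theta)+(0,U),\qquad\Xi(\theta)=\Xi^C\theta-\Xi^Q\theta\Lambda(\theta).$$
Then (1) reads $\mathcal T_W(\theta)=\theta+ah(\theta)+a\,\Xi(\theta)$. We give these pairs the Euclidean norm $(|X|^2+\varsigma^2|Y|^2)^{1/2}$, still written $|\theta|$. The constant $\varsigma>0$ is chosen below and depends only on $K$ and $r$.

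**Lemma 3.** *There is $\delta_0>0$, depending only on $K$ and $r$, such that the following holds for $|U-QV|\le\delta_0$.*

*(i) $h$ has a zero $\theta_*=(X_*,Y_*)$ with $X_*=VD(U^TV)^{-1}$. It equals $(VD,VD^{-1})$ when $U=QV$.*

*(ii) $h(\theta_*+x)=\mathcal Ax-Qx\Lambda(x)$, where $\mathcal A$ is linear, $\|\mathcal A\|\le c_0$ and $\langle x,\mathcal Ax\rangle\le-|x|^2/c_0$. Both $\theta_*$ and $\mathcal A$ are $c_0$-Lipschitz in $U$.*

*(iii) The output formulas, applied to $\theta_*$ in place of $\bar\theta$, return $\lambda_i$ and $v_i$.*

*Proof.* From $CV=QVD$ we get $CX_*=QX_*U^TX_*$. Put
$$\mathcal H\Delta=C\Delta-Q\Delta U^TX_*-QX_*U^T\Delta .$$
When $U=QV$, this operator acts on the $i$th column of $\Delta$ by the symmetric matrix
$$C-QVDV^TQ-\lambda_iQ\preceq(\lambda_{r+1}-\lambda_i)Q\preceq-K^{-2}I .$$
For small $\delta_0$, we therefore have $\langle\Delta,\mathcal H\Delta\rangle\le-|\Delta|^2/(2K^2)$. Set $Y_*=-\mathcal H^{-1}U$. This proves (i).

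The derivative of $h$ at $\theta_*$ is
$$\mathcal A(\Delta,\Delta')=\big(\mathcal H\Delta,\ \mathcal H\Delta'-QY_*U^T\Delta-Q\Delta U^TY_*\big).$$
Its off-diagonal part contributes at most $c_0\varsigma\,|\Delta|\,|\varsigma\Delta'|$ to $\langle x,\mathcal Ax\rangle$. Choosing $\varsigma$ small gives the inequality in (ii). The Lipschitz bounds follow from the explicit formulas.

For (iii), note that $U^TX_*=(U^TV)D(U^TV)^{-1}$. Its $i$th eigenvalue is $\lambda_i$, with right eigenvector $n_i=U^Tv_i$. Its spectral projector is $P_i=n_i\ell_i^T$, where $\ell_i^T$ is the $i$th row of $(U^TV)^{-1}$. Also $X_*n_i=\lambda_iv_i$ and $v_i^TQX_*=\lambda_i\ell_i^T$.

Multiply $\mathcal HY_*+U=0$ by $v_i^T$ on the left and by $n_i$ on the right. The first two terms of $\mathcal HY_*$ cancel, leaving $\lambda_i\operatorname{tr}(P_iU^TY_*)=|n_i|^2$. So (2) returns $(|n_i|/\lambda_i)\,X_*n_i/|n_i|=v_i$. ∎

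Fix a unit vector $f$ and let $\varphi(\theta)=(U^TX,U^TY,f^TX)$. The estimates $\hat\lambda_i$ and $f^T\hat v_i$ are functions of $\varphi(\bar\theta)$.

The next lemma is what removes the dimension. It gives a seminorm in which the mean recursion contracts and in which the noise has size $m^{-1/2}$, instead of $\sqrt{p/m}$. The construction is that of the observability Gramian of a bilinear control system (D'Alessandro, Isidori and Ruberti 1974).

**Lemma 4.** *For $|U-QV|\le\delta_0$, there is a seminorm $|x|_w=|\mathcal Ox|$, where $\mathcal O$ is a linear map into $\ell^2$, such that:*

*(i) $\mathcal O$ has Hilbert–Schmidt norm at most $c_0$, and is $c_0$-Lipschitz in $U$ for the operator norm;*

*(ii) $|\varphi(x)|\le|x|_w$, $\ |\varphi(\mathcal A^{-1}x)|\le|x|_w$ and $|Qx\Lambda(x)|_w\le c_0|x|_w^2$;*

*(iii) there are $a_1,\gamma,\delta_1>0$, depending only on $K$ and $r$, such that for $a\le a_1$ and $|x|_w\le\delta_1$, the vector $x'=x+ah(\theta_*+x)$ satisfies*
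$$|x'|\le(1-2\gamma a)|x|,\qquad|x'|_w\le(1-2\gamma a)|x|_w .$$

*Proof.* By Lemma 3(ii), we can choose $a_1>0$ and $\rho<1$ such that $\mathcal G=I+a_1\mathcal A$ has norm at most $\rho^2$. Put $G_0=\mathcal G/\rho$. Let $G_1,\dots,G_{4r^2}$ be the maps $x\mapsto\eta QxE$, where $E$ runs through the $2r\times2r$ matrix units. Take $\eta>0$ so small that $\sum_l\|G_l\|^2\le\rho$.

Put $\ell(x)=(\varphi(x),\varphi(\mathcal A^{-1}x))$. Let $\mathcal Ox$ be the family of all $\ell(G_{l_1}\cdots G_{l_k}x)$, indexed by finite words, including the empty word. Then
$$\|\mathcal O\|_{HS}^2\le\|\ell\|_{HS}^2\sum_{k\ge0}\rho^k\le c_0 .$$
Sorting the words by their last letter gives
$$\mathcal Ox=\big(\ell(x),\mathcal OG_0x,\dots,\mathcal OG_{4r^2}x\big).\tag{6}$$
If primes refer to another value of $U$, (6) yields
$$\|\mathcal O-\mathcal O'\|\le\|\ell-\ell'\|+\sqrt\rho\,\|\mathcal O-\mathcal O'\|+\|\mathcal O'\|\,\|G_0-G_0'\| .$$
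This proves (i).

By (6) again, $|\ell(x)|\le|x|_w$, $|\mathcal Gx|_w\le\rho|x|_w$ and $|QxE|_w\le|x|_w/\eta$. The nonzero entries of $\Lambda(x)$ are entries of $\varphi(x)$. This proves (ii), and also $|Qx\Lambda(x)|\le c_0|x|_w|x|$. Finally,
$$x'=(1-a/a_1)x+(a/a_1)\mathcal Gx-aQx\Lambda(x).$$
Both $|x|$ and $|x|_w$ are thus multiplied by at most $1-a(1-\rho)/a_1+ac_0\delta_1$. For small $\delta_1$, this gives (iii). ∎

Decrease $\delta_0$ so that a run from a triple with error at most $\delta_0$ starts at a point $\theta_*+x_0$ with $|x_0|_w\le\delta_1/2$. Put $\kappa=1-\gamma a$. Choose $a_0\le a_1$ so that, for $a\le a_0$, Lemma 2 applies and gives error at most $\delta_0$, and
$$\kappa^L\le n^{-2},\qquad\kappa(1-a^2)^{-3/2}<1 .$$

### 6.4 Proof of Theorem 1

*Outline of the proof.* In Step 1, we bound the iterates in Euclidean norm and deduce the accuracy of Stage 2. In Step 2, we bound the iterates of Stage 3 in the seminorm. In Step 3, we linearize their average. In Step 4, we identify the linear term.

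A *chain* is the run of Stage 2, or the run of Stage 3 followed by the updates of one parity. Write its iterates as $\theta_*+x_l$, $0\le l\le L'\le L+N$, and its window lengths as $m_l$. For $l\le k$, we have $m_l\le m_k\le2(1-a^2)^{l-k}m_l$. Hence
$$\sum_{l\le k}\kappa^{k-l}m_l^{-t}\le c\,m_k^{-t}\qquad(0\le t\le3/2).\tag{7}$$

There are only $2^r$ choices for the signs of $v_1,\dots,v_r$, and we treat each separately, so that $V$ is deterministic. Let $\Omega$ be an event, determined by the starting triple of the chain, on which this triple has error at most $\delta_0$ for these signs. Put $\tau=0$ outside $\Omega$, and $\tau=\inf\{l:|x_l|_w>\delta_1\}$ on $\Omega$. Let $1_l$ be the indicator of $\Omega\cap\{\tau\ge l\}$. It is measurable with respect to the past of the $l$th window.

**Step 1.** If $\theta=\theta_*+x$ and $|x|_w\le\delta_1$, then $\Lambda(\theta)$ is bounded, so
$$|\theta\Lambda(\theta)-\theta_*\Lambda(\theta_*)|=|x\Lambda(\theta)+\theta_*\Lambda(x)|\le c|x| .$$
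Take $x=x_{l-1}$. By (4), on $\{1_l=1\}$ and conditionally on the past,
$$\operatorname{Cov}S_l(\theta_*)\preceq\frac c{m_l}I,\qquad\operatorname{Cov}\big(S_l(\theta)-S_l(\theta_*)\big)\preceq\frac{c|x|^2}{m_l}I,\tag{8}$$
and both vectors are centered. Moreover,
$$|R_l(\theta_*)|\le c\|R_l\|,\qquad|R_l(\theta)-R_l(\theta_*)|\le c\|R_l\|\,|x| .\tag{9}$$
A centered vector $\xi$ with covariance at most $\sigma^2I$ satisfies $E|\xi|^2\le2pr\sigma^2$. By Lemma 4(i), it also satisfies $E|\xi|_w^2\le c\sigma^2$.

Let $u_l=(E[|x_l|^21_l])^{1/2}$. By Lemma 4(iii), (8), (9), H2b and Minkowski's inequality,
$$u_l\le\big(1-2\gamma a+c\sqrt{p/b_0}+cn^{-\alpha/2}\big)u_{l-1}+c\sqrt{p/m_l}.$$
The factor in parentheses is at most $\kappa$ for large $n$. By (7),
$$u_l\le c\big(\kappa^l+\sqrt{p/m_l}\big).\tag{10}$$

On $\{1_l=1\}$ we also have
$$|x_l|_w\le\kappa|x_{l-1}|_w+a\,\omega_l,\qquad\omega_l=|\Xi_l(\theta_*+x_{l-1})|_w.\tag{11}$$
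By (4) and (8)–(10), $E[\omega_l1_l]\le c(b_0^{-1/2}+n^{-\alpha/2})$. On $\Omega\cap\{\tau\le L'\}$, (11) forces $a\sum_l\omega_l1_l\ge\delta_1/2$. Since $L'=O(\log n)$, Markov's inequality gives
$$P(\Omega\cap\{\tau\le L'\})\to0.\tag{12}$$

Apply this to Stage 2, using Lemma 2. Its run ends with $|X-VD(U^TV)^{-1}|=O_P(\sqrt{p/b})$. By Lemma 1, the triple which starts Stage 3 has error $O_P(\sqrt{p/b})$.

**Step 2.** Consider the two chains of Stage 3. Let $\Omega$ be the event that the starting error is at most $H\sqrt{p/b}$, where $H$ is a constant on which $c$ may now depend. By Step 1, it suffices to prove (3) on $\Omega$ for every $H$.

The matrices $R_l$ may be correlated with $U$, whereas the first bound in H2b concerns deterministic directions. We therefore compare with the deterministic objects corresponding to $U=QV$, marked by a superscript $0$. By the Lipschitz bounds of Lemmas 3 and 4, on $\Omega$,
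$$|R_l(\theta_*)|_w\le\big|\mathcal O^0\big(R_l^C\theta^0_*-R_l^Q\theta_*^0\Lambda^0(\theta_*^0)\big)\big|+c\sqrt{p/b}\,\|R_l\| .$$
By H2b and the Hilbert–Schmidt bound, the first term has $L^2$ norm at most $c\,m_l^{-1/2-\alpha}$. The second has $L^2$ norm at most $c\,p\,m_l^{-1-\alpha}$. By the Cauchy–Schwarz inequality and (10),
$$E\big[\|R_l\|\,|x_{l-1}|\,1_l\big]\le c\sqrt p\,m_l^{-1/2-\alpha}u_{l-1}\le c\big(\kappa^l+p\,m_l^{-1-\alpha}\big).$$
With (9), we obtain
$$E\big[|R_l(\theta_*+x_{l-1})|_w1_l\big]\le c\big(\kappa^l+m_l^{-1/2-\alpha}+p\,m_l^{-1-\alpha}\big).\tag{13}$$

By (8) and (10), the contribution of $S_l$ to $E[\omega_l1_l]$ is at most $c\,m_l^{-1/2}$. Insert these bounds into (11) and use (7). For $L\le l\le L'$, we have $m_l=b$ and $l\kappa^l\le1/n$, so
$$E\big[|x_l|_w1_l\big]\le c\,e_n,\qquad e_n=b^{-1/2}+p\,b^{-1-\alpha}.\tag{14}$$

**Step 3.** Return to the indexing of Stage 3, with $x_j=\theta_j-\theta_*$. For $1\le j\le N$,
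$$\mathcal Ax_{j-2}+S_j(\theta_*)=\frac{x_j-x_{j-2}}a+Qx_{j-2}\Lambda(x_{j-2})-\big(S_j(\theta_{j-2})-S_j(\theta_*)\big)-R_j(\theta_{j-2}).$$
Apply $\varphi\mathcal A^{-1}$ and average over $j$. By (12), we may insert the indicators of the two chains. By Lemma 4(ii), the four terms on the right contribute as follows.

- The first telescopes, and is $O_P(e_n/N)$ by (14).
- The second is at most $cN^{-1}(\sum_j|x_{j-2}|_w)^2=O_P(Ne_n^2)$.
- The third is, for each parity, a sum of martingale differences. By (8) and (10), it is $O_P(\sqrt{p/b}/\sqrt{Nb})$.
- The fourth is $O_P(b^{-1/2-\alpha}+p\,b^{-1-\alpha})$ by (13).

Since $e_n\le2b^{-\alpha}$, $N\le\log n$ and $b\asymp n/N$, all four are $O_P(\varepsilon_n)$. With $\bar S=N^{-1}\sum_jS_j$, this gives
$$\varphi(\bar\theta-\theta_*)=-\varphi\big(\mathcal A^{-1}\bar S(\theta_*)\big)+O_P(\varepsilon_n).\tag{15}$$
By (8) and orthogonality within each parity, the leading term is $O_P(n^{-1/2})$.

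**Step 4.** Let $F(C,Q)$ be $\lambda_i$ or $f^Tv_i$, and write its estimate as $\hat F=\Phi(\varphi(\bar\theta))$. The function $\Phi$ has a bounded number of arguments. By H1, its first two derivatives are bounded in a fixed neighborhood of $(D,D^{-1},f^TVD)$.

Keep $U$ fixed and let $(C',Q')$ vary near $(C,Q)$. The formulas of Lemma 3 define a smooth zero $\theta_*(C',Q')$ of the corresponding function $h$, and
$$\Phi\big(\varphi(\theta_*(C',Q'))\big)=F(C',Q').$$
Differentiating the equation $h=0$ shows that the derivative of $\theta_*$ in a symmetric direction $\Xi$ is $-\mathcal A^{-1}\Xi(\theta_*)$. The chain rule, (15) and Taylor's formula now give
$$\hat F-F=dF[\bar S]+O_P(\varepsilon_n).$$
The quadratic remainder is $O_P(1/n+\varepsilon_n^2)$ and has been absorbed.

Since $\|\Gamma_i\|\le K^2$, $dF[\Xi]$ is a sum of at most three terms $x^T\Xi^Cy$ or $x^T\Xi^Qy$, with deterministic bounded $x,y$. By H2b, restoring the remainders $R_j$ costs $O_P(b^{-1/2-\alpha})$. So, for the original data,
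$$\hat F-F=\frac1N\sum_{j=1}^NdF[C_{W_j}-C,\ Q_{W_j}-Q]+O_P(\varepsilon_n).\tag{16}$$

The first $n-Nb\asymp b$ observations form a window to which H2 applies. The mean of $dF[C_k-C,Q_k-Q]$ over this window is $O_P(b^{-1/2})$. Hence the mean in (16) differs from the mean over the whole sample by $O_P(\sqrt b/n)=O_P((Nn)^{-1/2})$. This proves (3). ∎

### 6.5 Proof of Theorem 2

**Step 1. Independent laws.** Let $g_k$ be independent uniform signs. Let $\eta_k\sim\mathcal N(0,I_{p-1})$ be independent of each other and of the signs. For $1\le|\mu|\le2$, let $P_\mu$ be the law of
$$Z_k=g_k\,(1,\xi_k),\qquad\xi_k=\mu+\eta_k .$$
These vectors are i.i.d. and centered, with bounded directional fourth moments. We have
$$C=\begin{pmatrix}1&\mu^T\\\mu&I+\mu\mu^T\end{pmatrix},\qquad\lambda_1=1+\frac{|\mu|}{\sqrt{1+|\mu|^2}},\qquad v_1=\frac1{\sqrt2}\Big(1,\frac{\mu}{|\mu|\sqrt{1+|\mu|^2}}\Big),\tag{17}$$
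and $\lambda_2=1$.

Taking a block diagonal part preserves H2a and H2b. Indeed, $\|\operatorname{bd}(A)\|\le\|A\|$ and $x^T\operatorname{bd}(A)y=\sum_lx_l^TAy_l$, where the block components satisfy $\sum_l|x_l||y_l|\le|x||y|$. So it suffices to check H2 for $C_W$. Thus $P_\mu\in\mathcal P_n$ when $K_0$ is large enough.

**Step 2. A correlated law.** Let $e$ be the first basis vector of $\mathbb R^{p-1}$, and let $t^2\le n^{-1-\alpha}$. Draw $\zeta$ independently from $\pi=\mathcal N(0,t^2(I-ee^T))$, and take $\xi_k=e+\zeta+\eta_k$. The resulting law is
$$P^*=\int P_{e+\zeta}\,d\pi(\zeta).\tag{18}$$
It is stationary. For large $n$, it is also the law of $n$ terms of an ergodic sequence, because $l\mapsto1_{l=0}+t^21_{|l|\le n}$ is an autocovariance function when $(2n+1)t^2\le1$.

Under $P^*$, the matrices $C$ and $Q$ are those of $P_e$, except that their last $p-2$ diagonal entries equal $1+t^2$. So H1 holds, and $\lambda_1$ and $v_1$ are the same as under $P_e$. In particular, $\lambda_1=\lambda^*:=1+1/\sqrt2$.

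We check H2. For a window $W=\{k+1,\dots,k+m\}$ with $m\ge p$, put $\hat\zeta=E[\zeta\mid T_{k-m}]$, where $(T_k)$ is the natural filtration, trivial for $k\le0$. This vector is centered Gaussian, with covariance at most $nt^4I\preceq m^{-1-2\alpha}I$.

The vectors $y_l=(1,\xi_l-\hat\zeta)$, $l\in W$, are jointly Gaussian and independent of $T_{k-m}$. Their means and covariances are bounded, and their cross-covariances have norm at most $t^2\le1/m$. Let $\bar y$ be their mean, and write $d=(0,\hat\zeta)$. Since $Z_lZ_l^T=(y_l+d)(y_l+d)^T$, we can take
$$S_W=\frac1m\sum_{l\in W}\big(y_ly_l^T-E[y_ly_l^T]\big),\qquad R_W=\bar yd^T+d\bar y^T+dd^T-E[dd^T].$$
The formula for Gaussian fourth moments gives H2a. Moreover, $E|\bar y|^2\le2+p/m+pt^2\le4$, and $\bar y$ is independent of $d$. The bound on the covariance of $d$ then gives both parts of H2b. Thus $P^*\in\mathcal P_n$.

**Step 3. Proof of (i).** Take $t^2=n^{-1-\alpha}$, and let $G=\{(p-2)t^2/2\le|\zeta|^2\le1\}$. By the Paley–Zygmund and Markov inequalities, $\pi(G)\ge1/20$ for large $n$. For $\zeta\in G$, we have $|e+\zeta|^2=1+|\zeta|^2$, so (17) gives
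$$\lambda_1(P_{e+\zeta})-\lambda^*\ge2\Delta,$$
where $\Delta$ is a positive absolute constant times $p\,n^{-1-\alpha}$.

Suppose that $P^*(|\hat\lambda-\lambda^*|\ge\Delta)<1/40$. By (18), some $\zeta\in G$ then satisfies $P_{e+\zeta}(|\hat\lambda-\lambda^*|<\Delta)\ge1/40$. In either case, there is a law in $\mathcal P_n$ under which the error is at least $\Delta$ with probability at least $1/40$.

Next, $P_e$ and $P_{(1+n^{-1/2})e}$ have Kullback–Leibler divergence $1/2$, hence total variation distance at most $1/2$. Their eigenvalues differ by a quantity of order $n^{-1/2}$. This gives the other term of the bound.

By (17), the second coordinate of $v_1$ varies by the same orders in both comparisons. This proves (i).

**Step 4. Proof of (ii).** Suppose that $p\,n^{-1/2-\alpha}$ stays bounded away from zero along a subsequence. Along it, choose $t^2\le n^{-1-\alpha}$ such that $(p-2)t^2\sqrt n$ is a positive constant. Since $p\to\infty$, (17) shows that $\sqrt n(\lambda_1(P_{e+\zeta})-\lambda^*)$ converges in $\pi$-probability to a constant $d_0>0$.

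Under $P^*$, the variables $\psi_k^1$ involve only the first coordinate of $\xi_k$. They are i.i.d., with a fixed law of variance $\sigma^2$. The assumed expansion gives $\sqrt n(\hat\lambda-\lambda^*)\Rightarrow\mathcal N(0,\sigma^2)$.

Under $P_\mu$, the $\psi_k^1$ are i.i.d. with bounded third moments, and their variance is a continuous function of $|\mu|$. The uniform expansion and (18) therefore give $\sqrt n(\hat\lambda-\lambda^*)\Rightarrow\mathcal N(d_0,\sigma^2)$ under the same law $P^*$. This is a contradiction. ∎

*The batch estimator.* Under $P_e$, the batch eigenvalue is $1+\hat\varrho$. Here $n(1-\hat\varrho^2)$ is the residual sum of squares in the regression of the constant $1$ on the coordinates of $\xi_k$. With the first coordinate alone, this sum is $n/2+O_P(\sqrt n)$.

By rotation invariance, adding the other $p-2$ coordinates multiplies it by $1-\mathsf B$, where $\mathsf B$ has the law $\mathrm{Beta}((p-2)/2,(n-p+1)/2)$. Hence, for $\sqrt n\ll p\ll n$,
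$$\hat\varrho^2-\tfrac12=(1+o_P(1))\,\frac p{2n}.$$

### 6.6 Proofs of the corollaries

*Proof of Corollary 1.* By H2 applied to $\{1,\dots,n\}$, the linear terms in (3) are $O_P(n^{-1/2})$. This gives (i). Under the conditions of (ii), $\sqrt n\,\varepsilon_n\to0$.

It remains to compare $\hat s$ and $s$. Up to a term that does not depend on $j$, the numbers defining them differ by
$$\tilde v_i^T(\Xi_j^C-\tilde\lambda_i\Xi_j^Q)\tilde v_i-v_i^T(\Xi_j^C-\lambda_i\Xi_j^Q)v_i .$$
On the event $\Omega$ of Section 6.4, Step 2, the $L^2$ norm of this difference is bounded, by (4) and H2b, by
$$c\sqrt{p/b}\,\big(b^{-1/2}+\sqrt p\,b^{-1/2-\alpha}\big)=o(b^{-1/2}).$$
The empirical standard deviation is a seminorm, so $\hat s-s\to0$ in probability. ∎

*Proof of Corollary 2.* We show that the centered covariance matrices $C_W$ satisfy H2 with $\alpha=1/2$ and a larger constant $K$. The same then holds for $\operatorname{bd}(C_W)$, by Section 6.5, Step 1.

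Let $\bar z$ and $A$ be the means of $z_k$ and $z_k^2$ over $W$. Then $x^TC_Wx=A-\bar z^2$, so $\|EC_W-C\|\le K/m$. Since $\bar z^2\le A$,
$$E\bar z^4\le E\bar z^2\,EA+(E\bar z^4\operatorname{Var}A)^{1/2}.$$
This gives $E\bar z^4\le c/m$. By polarization, $\operatorname{Var}(x^TC_Wy)\le c/m$ for unit $x,y$.

Under H5a, we use the coupling lemma of Berbee (1979). With an auxiliary independent uniform variable, it constructs a copy $C_W^*$ of $C_W$ which is independent of $(Z_l)_{l\le k-m}$ and satisfies $P(C_W^*\ne C_W)\le\beta(m)$. This copy is a function of that past, of $C_W$ and of the uniform variable. Use a separate uniform variable for each window, and adjoin it to the filtration at the end of that window. Then take
$$S_W=C_W^*-EC_W,\qquad R_W=EC_W-C .$$

Under H5b, let $(T_k)$ be generated by the $\epsilon_k$. Let $C_W^*$ be the empirical covariance matrix of the $Z_l^{(m)}$, $l\in W$. It is independent of $T_{k-m}$. By Hölder's inequality, $\|x^T(C_W-C_W^*)y\|_{L^2}\le cm^{-3/2}$. Summing over the entries and using $m\ge p$,
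$$E\|C_W-C_W^*\|^2\le cp^2m^{-3}\le cp\,m^{-2}.$$
So $S_W=C_W^*-EC_W^*$ and $R_W=C_W-C-S_W$ satisfy H2a and H2b.

The proof of (16) uses the matrices of the windows only through H2, so (16) holds here. Removing the centering of the windows changes its right-hand side by $O_P(1/b)$, since $E\bar z^2\le K/b$. By H4, including the first $n-Nb$ observations changes it by $O_P((Nn)^{-1/2})$. Finally, for $\alpha=1/2$,
$$\sqrt n\,\varepsilon_n=N^{-1/2}+\sqrt{Np/n}+N^{3/2}p/n,$$
which tends to zero by H3 and $N\to\infty$. ∎
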